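\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,geometry,indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\title{A Sharp Trade-off Between Sampling Operations and Regret in Sequential Location Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a normal mean or a negative exponential location, most sampling operations can be dropped at the price of a bounded number of observations. We show that this fails for the location of every other gamma or Weibull distribution with shape $\alpha<4$, and we determine the order of the loss. Let $n^*$ be the optimal fixed sample size. Compared with the best purely sequential procedure, the best procedure using $K$ operations on average loses the cost of order $n^*/K$ observations if $\alpha<2$ and $\alpha\ne1$, and of order $(n^*)^{2-\alpha/2}/K$ observations if $2<\alpha<4$. Bounded regret can therefore require polynomially many operations even when the Fisher information is finite. For $\alpha>4$ one operation suffices. The lower bounds cover all adaptive batch sizes and all estimators. They are attained by $k$-at-a-time sampling when $\alpha<2$ and by a tapered scheme when $2<\alpha<4$. These results take the scale as known. We extend them to minimum risk point estimation with an unknown scale, at first order and for $\alpha<2$, and to bounded variance point estimation.
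\end{abstract}

\section{Introduction}

Sequential estimation procedures are customarily judged against an optimal fixed sample size $n^*$, which one would use if the nuisance parameters were known. Anscombe (1953) and Chow and Robbins (1965) took this view for fixed-width confidence intervals, and Robbins (1959) for minimum risk point estimation (MRPE). For a normal mean and a cost $c$ per observation, Starr and Woodroofe (1969) showed that the regret of Robbins' rule is $O(c)$. Woodroofe (1977) evaluated it as $c/2+o(c)$, and Woodroofe (1985) supplied local minimax lower bounds.

A purely sequential rule examines the data after every observation. Collecting a batch and examining the data is called a \textit{sampling operation}, and much work has gone into reducing the number $\varphi$ of these. Hall (1981) used three batches. Hall (1983) accelerated a sequential rule by finishing with one large batch. Liu (1997) and Hu (2020) placed batches first and single observations last, and Mukhopadhyay and Wang (2020) sampled $k$ observations at a time. Hu and Zhuang (2022) combined two of these devices. Their scheme $\mathcal M(\rho,k)$ samples $k$ at a time up to a proportion $\rho$ of the final sample size and takes the remainder at once. It needs about $\rho n^*/k$ operations, and they proved that its expected sample size is $n^*+O(1)$, both in MRPE for a normal mean and in bounded variance point estimation (BVPE) for a negative exponential location.

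This literature suggests that operations can always be saved at a bounded price. The two standard examples, however, share a special feature. When the scale is known, the precision of the best equivariant estimator depends on the sample size alone. The fixed sample size $n^*$ is then truly optimal, and operations serve only to learn the scale.

In other families the precision is random. Ibragimov and Khas'minskii (1974) showed that sequential procedures can beat the best fixed-sample estimator at first order for densities with jumps. Ermakov (1989, 1999) studied asymptotically efficient sequential plans for non-smooth densities with infinite Fisher information. In smooth models, Grambsch (1983) stopped on the observed information, and Okamoto, Amari and Takeuchi (1991) developed the higher-order theory, in which the curvature of Efron (1975) appears. To our knowledge, it has not been determined how many operations are needed to realize such gains, nor how large the gain is when the information is finite but the curvature is not.

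We answer both questions for densities that behave like $x^{\alpha-1}$ at an unknown endpoint. Regret is measured against the best purely sequential procedure. Four regimes appear:
\begin{itemize}
\item[(i)] for the negative exponential, one operation is exactly optimal;
\item[(ii)] for $\alpha<2$, $\alpha\neq1$, bounded regret requires order $n^*$ operations, so that $k$-at-a-time sampling with fixed $k$ cannot be improved in order;
\item[(iii)] for $2<\alpha<4$, order $(n^*)^{2-\alpha/2}$ operations are necessary and sufficient;
\item[(iv)] for $\alpha>4$, one operation gives bounded regret.
\end{itemize}
In (ii) and (iii) the regret is inversely proportional to the number of operations, as in the inspection problems of Barlow, Hunter and Proschan (1963). This is much slower than in the Brownian problem of Bartroff (2006), where each further stage roughly takes a square root of the overshoot.

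Section 2 describes the sampling schemes and states the main theorem. Section 3 treats MRPE with an unknown scale, and Section 4 treats BVPE. All proofs are in Section 5, and Section 6 lists what remains open.

\section{The Sampling Schemes and Their Regret}

Let $X_i=\mu+U_i$, where $\mu\in\mathbb R$ is unknown and the errors $U_1,U_2,\dots$ are i.i.d.\ with known distribution function $F$ and density
\begin{equation}\label{model}
f(x)=x^{\alpha-1}e^{-g(x)}I(x>0),\qquad \alpha>0 .
\end{equation}
We assume that $g$ is continuous and nondecreasing on $[0,\infty)$, twice continuously differentiable on $(0,\infty)$, and convex if $\alpha>1$. We also assume that, for some $B\ge1$,
\begin{equation}\label{growth}
g(x)\ge x^{1/B}-B,\qquad xg'(x)+x^2|g''(x)|\le B(1+x^B)\qquad\text{for all }x>0.
\end{equation}
Every gamma and every Weibull distribution qualifies, with $\alpha$ its shape.

A \textit{procedure} starts with a nonempty batch. After each batch it either stops and reports an estimate $\hat\mu$, or chooses the size of the next batch. Its decisions may use all past data and an auxiliary randomization. Let $N$ be the total sample size and $\varphi$ the number of batches. For $1\le K\le\infty$ define
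\begin{equation}
R_K(c)=\inf\ \sup_\mu E_\mu\left[(\hat\mu-\mu)^2+cN\right],\qquad \omega_K(c)=R_K(c)-R_\infty(c),
\end{equation}
where the infimum is over all procedures with $\sup_\mu E_\mu[\varphi]\le K$. Thus $\omega_K(c)/c$ is the unavoidable \textit{regret} of using $K$ operations, counted in observations.

Put $Y_i=X_i-X_1$ and $\Theta=\mu-X_1=-U_1$, so that $Y_i=\Theta+U_i$. Let $\G_t$ be generated by $Y_1,\dots,Y_t$ and the randomization. Given $\G_t$, the variable $\Theta$ has the posterior density
\[
\pi_t(\theta)\propto\prod_{i=1}^t f(Y_i-\theta).
\]
Write
\[
\hat\mu_t=X_1+E[\Theta\mid\G_t],\qquad V_t=\Var(\Theta\mid\G_t),\qquad v_t=E[V_t],\qquad Z_t=V_t+ct .
\]
Here $\hat\mu_t$ is Pitman's estimator and $v_t$ is its variance. The optimal fixed sample size $n^*$ is a minimizer of $v_n+cn$.

We call a sampling plan an \textit{invariant design} if each decision made after $t$ observations is $\G_t$-measurable. For such a design, $\hat\mu_N$ is unbiased and has risk $E[Z_N]$ for every $\mu$. Since $Z_t\ge ct$, some stopping time $\tau$ minimizes $E[Z_\tau]$ (Chow, Robbins and Siegmund, 1971, Chapter 4). Lemma \ref{inv} below shows that $R_\infty(c)=E[Z_\tau]$. For the standard negative exponential, $V_t=t^{-2}$ is not random, and hence $\omega_1(c)=0$.

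Our two schemes inspect the data at prescribed sample sizes, stop at the first inspection at or after $\tau$, and report $\hat\mu_N$. The \textit{$k$-at-a-time scheme} $\mathcal M_1(k)$ inspects at $k,2k,3k,\dots$. The second scheme is for $\alpha>2$, where the Fisher information $\mathcal I$ is finite. Fix $\beta\in(2,4)$ with $\beta\le\alpha$, an exponent $r>4/(4-\beta)$ and a sufficiently large constant $D$. Put $n_0=(c\mathcal I)^{-1/2}$ and $\ell=n_0^{3/2-\beta/4}$. For an integer $q\ge1$, the \textit{tapered scheme} $\mathcal M_2(q)$ inspects at the integer parts, when positive, of
\begin{equation}\label{grid}
n_0\{1-(i/q)^r\}\quad(0\le i\le q)\qquad\text{and}\qquad n_0-D\ell+i\ell/q\quad(i\ge0).
\end{equation}
As in Liu (1997), the large batches come first. Finally, let
\begin{equation}
\Delta(n)=\begin{cases} n,&\alpha<2,\\ n/\log n,&\alpha=2,\\ n^{2-\alpha/2},&\alpha>2.\end{cases}
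\end{equation}

\begin{theorem}\label{main}
Let $f$ be as above, with $\alpha\ne1$. There is a constant $C$, depending only on $f$, such that the following hold for all sufficiently small $c$.
\begin{enumerate}
\item[(i)] Lower Bound: $\omega_K(c)/c\ge \Delta(n^*)/(CK)$ for $1\le K\le n^*/C$.
\item[(ii)] Matching Upper Bound: if $\alpha<4$ and $\alpha\ne2$, then $\omega_K(c)/c\le C\Delta(n^*)/K$ for all $K\ge1$. For $K\ge C$, this is attained by a scheme $\mathcal M_1(k)$ if $\alpha<2$, and by a scheme $\mathcal M_2(q)$ with $\beta=\alpha$ if $2<\alpha<4$.
\item[(iii)] Finite Curvature: if $\alpha>4$, then $\omega_1(c)/c\le C$.
\item[(iv)] Boundary Shapes: for all $K\ge1$, $\omega_K(c)/c\le Cn^*/K$ if $\alpha=2$, and $\omega_K(c)/c\le C_\epsilon (n^*)^{\epsilon}/K$ for each fixed $\epsilon>0$ if $\alpha=4$.
\end{enumerate}
\end{theorem}

For $\alpha<4$ and $\alpha\ne1,2$, the regret is therefore $O(c)$ if and only if $K$ is at least of order $\Delta(n^*)$. If each operation costs a fixed multiple of $c$, the best number of operations has order $\Delta(n^*)^{1/2}$.

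The mechanism is as follows. A single observation very near the endpoint can make the posterior collapse, after which the rest of the current batch is largely wasted. Such observations arrive without warning, at a rate of order $\Delta(n^*)/(n^*)^2$. The same mechanism rules out the acceleration step of $\mathcal M(\rho,k)$, whatever stopping boundary is used.

\begin{theorem}\label{acc}
Let $\alpha\ne1$ and fix $0<\rho<1$. Suppose that an invariant design samples in any manner up to a stopping time $T$, and then completes the sample to a size $N\ge T/\rho$ in one batch. Then, for all sufficiently small $c$,
\[
E[Z_N]-R_\infty(c)\ge (1-\rho)\,c\,\Delta(n^*)/C .
\]
\end{theorem}

In the range of Theorem \ref{main} (ii), an accelerated scheme is thus no better in order of regret than a single batch.

\section{Minimum Risk Point Estimation with an Unknown Scale}

Now let $X_i=\mu+\sigma U_i$ with both $\mu$ and $\sigma$ unknown, and let $\alpha<2$, $\alpha\ne1$. If $\sigma$ were known, the best purely sequential risk would be $R_\infty(c,\sigma)=\sigma^2R_\infty(c/\sigma^2)$. The customary \textit{risk efficiency} $\xi(c)$ divides the risk of a procedure by $\min_n(\sigma^2v_n+cn)$, and the customary goal is $\xi(c)\to1$.

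Put $n_c=c^{-\alpha/(2+\alpha)}$ and
\[
m=\lceil n_c/\log n_c\rceil,\qquad y=(\log n_c)^{-3/\alpha},\qquad w=n_c^{-1/\alpha}(\log n_c)^{1/4}.
\]
Write $\tau_s$ and $n_s^*$ for $\tau$ and $n^*$ when the scale is known to be $s$. For an integer $K\ge3$, the methodology $\mathcal P(K)$ has four steps.
\begin{enumerate}
\item Take a pilot sample of size $m$, with minimum $\tilde\mu$ and mean $\bar X_m$. Let $\tilde\sigma$ be the multiple of $1/m$ in $[1/\log n_c,\log n_c]$ nearest to $(\bar X_m-\tilde\mu)/E[U_1]$.
\item Replace each later observation that exceeds $\tilde\mu+y$ by an artificial draw from the model with parameters $(\tilde\mu,\tilde\sigma)$, conditioned to exceed $\tilde\mu+y$.
\item Treat the later observations as having scale $s=\tilde\sigma$. Apply $\mathcal M_1(k)$ to them, with $k=\lceil E[\tau_s]/(K-2)\rceil$ and with $\min(\tau_s,Kn_s^*)$ in place of $\tau$.
\item Project the resulting estimate onto $[X_{\min}-w,X_{\min}]$, where $X_{\min}$ is the smallest real observation.
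\end{enumerate}

\begin{theorem}\label{scale}
Let $\alpha<2$, $\alpha\ne1$. There is a constant $C$, depending only on $f$, such that for all fixed $\sigma>0$ and $K\ge3$, as $c\to0$:
\begin{enumerate}
\item[(i)] Attainment: $\mathcal P(K)$ has $E[\varphi]\le K+o(1)$ and risk at most $\{1+C/K+o(1)\}R_\infty(c,\sigma)$, uniformly in $\mu$;
\item[(ii)] Optimality: every procedure with $\sup_\mu E_{\mu,\sigma}[\varphi]\le K$ has maximal risk over $\mu$ at least $\{1+1/(CK)\}R_\infty(c,\sigma)$;
\item[(iii)] Risk Efficiency: if $K\ge C$, then $\mathcal P(K)$ has $\limsup\xi(c)\le1-1/C$.
\end{enumerate}
\end{theorem}

So a procedure that does not know the scale can beat, by a constant factor, the fixed-sample procedure that does. No procedure with a bounded number of stages is even first-order optimal.

\section{Bounded Variance Point Estimation}

Return to a known scale and fix a level $b^2$. The optimal fixed sample size is now $n^*=\min\{n:v_n\le b^2\}$. Let $N_K(b)$ be the infimum of $\sup_\mu E_\mu[N]$ over all procedures that satisfy the exact requirements
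\[
E_\mu[(\hat\mu-\mu)^2]\le b^2\quad\text{and}\quad E_\mu[\varphi]\le K\qquad\text{for all }\mu .
\]

\begin{theorem}\label{bvpe}
Let $\alpha\neq1$. For all sufficiently small $b$, every inequality in Theorem \ref{main} holds with $\omega_K(c)/c$ replaced by $N_K(b)-N_\infty(b)$. This remains true if only unbiased estimators are admitted, so that $b^2$ bounds the variance.
\end{theorem}

For example, take a gamma distribution with shape $3$. To come within a bounded number of observations of the smallest possible expected sample size, order $\sqrt{n^*}$ operations are necessary and sufficient. With shape $3/2$ or $1/2$, the order is $n^*$.

\section{Proofs}

The letter $C$ denotes a positive constant, free of $c$ and $K$, which may change from line to line. We write $x\asymp y$ if $x/C\le y\le Cx$. The cost $c$ is always sufficiently small, and $U$ is a generic error.

We use three published facts about log-concavity. First, marginals of log-concave functions are log-concave (Pr\'ekopa's theorem; see Brascamp and Lieb, 1976). Second, a centered log-concave variable with variance $V$ has $p$th absolute moment at most $C_pV^{p/2}$ (see Lov\'asz and Vempala, 2007). Third, if $X$ has density $e^{-\phi}$ on an interval with $\phi''>0$, then
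\begin{equation}\label{BL}
\Var\,\chi(X)\le E[\chi'(X)^2/\phi''(X)]
\end{equation}
for continuously differentiable $\chi$ with $\Var\,\chi(X)<\infty$ (Brascamp and Lieb, 1976).

\subsection{Preliminary lemmas}

Let $\bar R_K(c)$ be the infimum of $E[Z_N]$ over invariant designs with $E[\varphi]\le K$. The first lemma is a version of the invariance principle of Kiefer (1957) that keeps track of operations.

\begin{lemma}\label{inv}
For $1\le K\le\infty$, we have $\bar R_{K+1}(c)\le R_K(c)\le\bar R_K(c)$.
\end{lemma}

\begin{proof}
The second inequality is clear. For the first, take a procedure with maximal risk $R<\infty$ and $\sup_\mu E_\mu[\varphi]\le K$. Let $Q$ be an auxiliary variable with density $p(x)=e^{-|x|/L}/(2L)$. Run the procedure on the data $Q+Y_i=\mu'+U_i$, where $\mu'=Q+\Theta$. This gives an invariant design and an estimate $\hat\mu'$.

Given the errors, $\mu'$ has density $p(x+U_1)\le p(x)/\lambda$, where $\lambda=e^{-U_1/L}$. Hence
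\[
E\left[\lambda\{(\hat\mu'-\mu')^2+cN\}\right]\le R,\qquad E[\lambda\varphi]\le K.
\]
Put $V_t^\lambda=\min_aE[\lambda(\Theta-a)^2\mid\G_t]$, which increases to $V_t$ as $L\to\infty$. Since $\hat\mu'-\mu'=(\hat\mu'-Q)-\Theta$ and $\hat\mu'-Q$ is $\G_N$-measurable, $E[\lambda(\hat\mu'-\mu')^2]\ge E[V_N^\lambda]$. Cut the design off at $T$ observations. It then uses at most $K+TE[1-\lambda]$ operations on average, and
\[
E[Z_{N\wedge T}]\le R+v_T+\sum_{t\le T}E[V_t-V_t^\lambda]+cTE[1-\lambda].
\]
Let $L\to\infty$ and then $T\to\infty$, using $v_T\le\Var(U)/T$.
\end{proof}

Let $h^2(u)=\int\{\sqrt{f(x-u)}-\sqrt{f(x)}\}^2dx$, and let $H(u)=1-h^2(u)/2$ be the Hellinger affinity. Put $a=\min(\alpha,2)$. Let $\delta_n$ be $n^{-1/\alpha}$, $(n\log n)^{-1/2}$ or $n^{-1/2}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Then $\Delta(n)=n^2\delta_n^\alpha$. Parts (i) and (ii) of the next lemma are classical in substance; see Ibragimov and Has'minskii (1981).

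\begin{lemma}\label{orders}
\begin{enumerate}
\item[(i)] For each fixed $\Lambda>0$ and all large $n$, with $C$ free of $\Lambda$,
\[
\Lambda^a/C\le nh^2(\Lambda\delta_n)\le n\sup_{|u|\le\Lambda\delta_n}h^2(u)\le C\Lambda^a .
\]
Moreover, $nh^2(u)\le C(1+u^2/\delta_n^2)$ for all $u$.
\item[(ii)] $v_n\asymp\delta_n^2$ for large $n$.
\item[(iii)] For each $A>0$ there is $\epsilon>0$ such that $P(\min_{t\le\epsilon n}V_t\le A\delta_n^2)\le1/8$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $(\sqrt f)'(x)=\frac12x^{(\alpha-3)/2}\{\alpha-1-xg'(x)\}e^{-g(x)/2}$. Splitting the integral at $2u$ gives
\[
F(u)\le h^2(u)\le2F(2u)+u^2\int_u^\infty\{(\sqrt f)'\}^2dx,\qquad u>0.
\]
If $\alpha\ge2$, then also $(\sqrt f)'(x)\ge x^{(\alpha-3)/2}/C$ on some $(0,x_0)$, so that $h^2(u)\ge C^{-1}u^2\int_{2u}^{x_0}x^{\alpha-3}dx$. Thus, as $u\downarrow0$, $h^2(u)$ has order $u^\alpha$, $u^2\log(1/u)$ or $u^2$ in the three cases. This proves the display. The last claim follows since $h$ is subadditive.

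(iii) Let $S$ be the first $t$ with $V_t\le A\delta_n^2$, and let $u=\sqrt{2A}\,\delta_n$. The probability $p=P_\mu(S\le\epsilon n,\ |\hat\mu_S-\mu|\le u)$ is free of $\mu$. By Chebyshev's inequality given $\G_S$, it is at least $P(S\le\epsilon n)/2$. The events $\{S\le\epsilon n,\ |\hat\mu_S-3ju|\le u\}$, $0\le j\le31$, are disjoint and depend on at most $\epsilon n$ observations. The $j$th has probability $p$ under $\mu=3ju$, hence at least $p-\sqrt{\epsilon n}\,h(3ju)$ under $\mu=0$. By (i), $p\le1/32+C_A\sqrt\epsilon$, which is at most $1/16$ for small $\epsilon$.

(ii) The lower bound follows from (iii). For the upper bound it suffices to exhibit an equivariant estimator. If $\alpha<2$, use the sample minimum and the elementary bound
\begin{equation}\label{minmom}
E[(\min\nolimits_{i\le n}U_i)^p]\le C_pn^{-p/\alpha},\qquad p>0.
\end{equation}
If $\alpha\ge2$, use the maximum likelihood estimator. The likelihood is log-concave, so an error of at least $u$ forces the likelihood ratio at $\mu+u$ or $\mu-u$ to be at least one. This has probability at most $2H(u)^n$. Since $H$ is log-concave with $H(0)=1$, we get $H(u)^n\le H(\delta_n)^{nu/\delta_n}\le e^{-u/(C\delta_n)}$ for $u\ge\delta_n$. Integration finishes the proof.
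\end{proof}

For any stopping time $S$ and any $j\ge1$, Pitman's estimator based on $j$ fresh observations shows that
\begin{equation}\label{fresh}
E[V_{S+j}\mid\G_S]\le v_j .
\end{equation}
The optimality of $\tau$ gives, almost surely,
\begin{equation}\label{opt}
V_\tau-E[V_{\tau+j}\mid\G_\tau]\le cj,\qquad\text{and so}\qquad V_\tau\le v_j+cj .
\end{equation}
Lemma \ref{orders} (ii) gives $v_{n^*}\asymp cn^*\asymp\delta_{n^*}^2$. Then \eqref{opt} and Lemma \ref{orders} (iii) give $P(\tau>n^*/C)\ge7/8$. Therefore
\begin{equation}\label{size}
E[\tau]\asymp n^*,\qquad R_\infty(c)\asymp v_{n^*}\asymp cn^*\asymp\delta_{n^*}^2 .
\end{equation}

\subsection{Proof of Theorem \ref{main} (i) and Theorem \ref{acc}}

Write $n=n^*$ and $\delta=\delta_n$. Define
\[
\Gamma_t^2=\iint(\theta-\theta')^4h^4(\theta-\theta')\,\pi_t(\theta)\pi_t(\theta')\,d\theta\,d\theta' .
\]
The next lemma says that $\Gamma_t$ bounds the return per observation of any further sampling.

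\begin{lemma}\label{index}
If $S\le N$ are stopping times with $E[N]<\infty$, then
\[
V_S-E[V_N\mid\G_S]\le\Gamma_S\,E[N-S\mid\G_S].
\]
\end{lemma}

\begin{proof}
Work conditionally on $\G_S$. By truncation and $L^2$ martingale convergence, we may assume that $M=N-S$ is bounded. Let $P^\theta$ be the law of the $M$ new observations given $\Theta=\theta$, with expectation $E^\theta$, and let $T_\theta=E^\theta[M]$. Let $d(\theta,\theta')$ be the Hellinger distance between $P^\theta$ and $P^{\theta'}$.

Write $p_\theta^m$ for the joint density of $m$ new observations. Passing from the first $M\wedge m$ of them to the first $M\wedge(m+1)$ lowers the affinity by $\frac12h^2(\theta-\theta')\int_{\{M>m\}}(p^m_\theta p^m_{\theta'})^{1/2}$. Summing over $m$ and applying the Cauchy--Schwarz inequality twice,
\[
d^2(\theta,\theta')\le h^2(\theta-\theta')\sum_{m\ge0}\{P^\theta(M>m)P^{\theta'}(M>m)\}^{1/2}\le h^2(\theta-\theta')(T_\theta T_{\theta'})^{1/2}.
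\]
Let $G=E[\Theta\mid\G_N]-E[\Theta\mid\G_S]$. The quantity to be bounded is $E[G^2]=\Cov(\Theta,G)$. With $\Theta'$ an independent copy of $\Theta$,
\begin{align*}
E[G^2]&=\tfrac12E\left[(\Theta-\Theta')(E^\Theta G-E^{\Theta'}G)\right]\\
&\le\tfrac12E\left[|\Theta-\Theta'|\,d(\Theta,\Theta')\{(E^\Theta G^2)^{1/2}+(E^{\Theta'}G^2)^{1/2}\}\right]\\
&\le\left\{E[(\Theta-\Theta')^2d^2(\Theta,\Theta')]\;E[G^2]\right\}^{1/2}.
\end{align*}
Hence $E[G^2]\le E[(\Theta-\Theta')^2h^2(\Theta-\Theta')(T_\Theta T_{\Theta'})^{1/2}]\le\Gamma_S\,E[M]$.
\end{proof}

Call the time $t$ \textit{settled} if $\Gamma_t\le c/2$. By Lemma \ref{orders} (i) and \eqref{size}, there is a constant $\eta>0$ such that $t$ is settled whenever, for some real $\theta_0$,
\begin{equation}\label{settled}
\int\left\{\left(\frac{\theta-\theta_0}{\delta}\right)^4+\left(\frac{\theta-\theta_0}{\delta}\right)^8\right\}\pi_t(\theta)\,d\theta\le\eta .
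\end{equation}
Fix a constant $A$ with $A\delta^2\ge2(v_n+cn)$. We now show that one observation can lead from a state in which sampling must continue to a settled state.

\begin{lemma}\label{collapse}
Let $\alpha\ne1$. There are constants $\epsilon,\kappa\in(0,1)$ with the following property. For every integer $t\in[\epsilon n/2,\epsilon n]$ there is an event $E_t\in\G_t$ with $P(E_t)\ge\kappa$, on which
\[
\min_{s\le t}V_s>A\delta^2\qquad\text{and}\qquad P(t+1\text{ is settled}\mid\G_t)\ge\kappa\delta^\alpha .
\]
\end{lemma}

\begin{proof}[Proof for $\alpha>1$]
Take $\epsilon$ from Lemma \ref{orders} (iii). Put $\psi=-\log f$, so that $\psi'(x)\ge-(\alpha-1)/x$. The slope $(\log\pi_t)'(\theta)=\sum_{i\le t}\psi'(Y_i-\theta)$ decreases continuously to $-\infty$ as $\theta\uparrow\min_{i\le t}Y_i$. Let $d=\zeta\delta$ with $\zeta>0$ small. Let $\theta_0$ be the point where the slope equals $\alpha/d$, with $\theta_0=-\infty$ if there is none.

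Suppose that $Y_{t+1}\in[\theta_0+d,\theta_0+2d]$. Then $\pi_{t+1}$ vanishes to the right of $\theta_0+2d$. Its logarithmic slope at $\theta_0$, and hence everywhere to the left, is at least $\alpha/d-(\alpha-1)/d=1/d$. So under $\pi_{t+1}$, the variable $(\theta_0-\Theta)^+$ is stochastically smaller than an exponential variable with mean $d$. The integral in \eqref{settled} at time $t+1$ is thus at most $C\zeta^4$. Fix $\zeta$ so that this is at most $\eta$.

It remains to bound the conditional probability of such a $Y_{t+1}$. Let
\[
L(u)=\frac{\pi_t(\Theta-u)}{\pi_t(\Theta)}=\prod_{i\le t}\frac{f(U_i+u)}{f(U_i)},
\]
so that $E[L(u)^{1/2}]=H(u)^t$. If $\Theta-u>\theta_0$, then $L(u)\ge e^{-\alpha u/d}$. Markov's inequality with $u=\Lambda\delta$ gives
\[
P(\Theta>\theta_0+\Lambda\delta)\le\exp\left\{\frac{\alpha\Lambda}{2\zeta}-\frac{\epsilon\Lambda^a}{C}\right\}.
\]
Since $a>1$, we may fix $\Lambda$ so that this is at most $1/8$. Let $E_t$ be the event that $\min_{s\le t}V_s>A\delta^2$ and that $\pi_t$ gives mass at least $1/2$ to $(-\infty,\theta_0+\Lambda\delta]$. Then $P(E_t)\ge1-1/8-1/4$.

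On $E_t$ the point $\theta_0$ is finite. Let $p_i$ be the posterior mass of $[\theta_0+id,\theta_0+(i+1)d]$. The definition of $\theta_0$ gives $p_i\le e^{\alpha i}p_0$ and $p_{-1-i}\le e^{-\alpha i}p_{-1}$ for $i\ge0$. Hence $p_{-1}+p_0\ge1/C$. Given any value of $\Theta$ within $d$ of $\theta_0$, the required position of $Y_{t+1}$ means that $U_{t+1}$ falls in a certain interval of length $d$ inside $[0,3d]$. This has probability at least $d^\alpha/C$.
\end{proof}

\begin{proof}[Proof for $\alpha<1$]
Now $f$ is decreasing on $(0,\infty)$, and the collapse is caused by a cluster of errors. Let $\nu=\lceil1/(1-\alpha)\rceil$, so that
\[
(\nu-1)(1-\alpha)<1\le\nu(1-\alpha)<2 .
\]
We choose constants $\Lambda\ge1$, $\epsilon$, $C_1\ge1$ and $\zeta<1$, in this order. Put $u_0=\Lambda\delta$, $d=\zeta\delta$ and $m=t-\nu+1$. For a sequence $x_1,\dots,x_m>0$ let $L(u)=\prod_if(x_i+u)/f(x_i)$. Call the sequence \textit{ordinary} if
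\begin{itemize}
\item[(a)] $\min_ix_i>u_0$, $L(-u_0)\le8$ and $L(u_0)\ge1/2$;
\item[(b)] $\int_0^\infty(1+u/\delta)^8L(u)\,du\le C_1\delta$;
\item[(c)] the posterior variance computed from each initial segment exceeds $A\delta^2$.
\end{itemize}
For an i.i.d.\ sequence from $f$ we have $E[L(-u_0)]=1$. For $u\ge0$ we have $L(u)\le1$ and $E[L(u)]=P(\min_ix_i>u)$. So (a) fails with probability at most $1/8+3mF(u_0)\le1/8+C\epsilon\Lambda^\alpha$. By \eqref{minmom}, the integral in (b) has mean at most $C_\epsilon\delta$. Lemma \ref{orders} (iii) handles (c). For $\epsilon$ small and then $C_1$ large, the sequence is therefore ordinary with probability at least $1/2$.

Call an error \textit{small} if it is at most $d$. Let $E_t'$ be the event that exactly $\nu-1$ of $U_1,\dots,U_t$ are small and that the others, in order, form an ordinary sequence. Then
\[
P(E_t')\ge\tfrac12\binom{t}{\nu-1}F(d)^{\nu-1}\ge2\kappa'
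\]
for a constant $\kappa'>0$ depending on $\epsilon$ and $\zeta$.

Work on $E_t'$. Consider a time $s\le t$, or the time $s=t+1$ when $U_{t+1}$ is small. Let $i$ be the number of small errors up to time $s$. If $i=0$, then $V_s>A\delta^2$ by (c). Otherwise let $x_0\le d$ be the least of them. In the variable $u=\Theta+x_0-\theta>0$, the density $\pi_s$ is proportional to the decreasing function
\[
p(u)=L_s(u-x_0)\prod_{l\le s,\ U_l\le d}f(U_l-x_0+u),
\]
where $L_s$ consists of those factors of $L$ observed by time $s$. By (a) and the monotonicity of each factor, $1/2\le L_s\le8$ on $[-u_0,u_0]$. Hence
\begin{equation}\label{spike}
C^{-1}(u+d)^{-i(1-\alpha)}\le p(u)\le Cu^{-i(1-\alpha)},\qquad0<u\le u_0,
\end{equation}
with $C$ free of the four chosen constants.

If $i\le\nu-1$, then \eqref{spike} gives $\int_0^{u_0/2}p\le C\int_{u_0/2}^{u_0}p$. As $p$ is decreasing, every interval of length $u_0/2$ has posterior mass at most $1-1/C$. Thus $V_s\ge\Lambda^2\delta^2/C$, which exceeds $A\delta^2$ for a suitable $\Lambda$.

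If $i=\nu$, so that $s=t+1$, put $\lambda=\nu(1-\alpha)\in[1,2)$. By \eqref{spike}, $\int p\ge C^{-1}\delta^{1-\lambda}\log(1/\zeta)$. Also $p(u)\le Cu^{-\lambda}L(u-x_0)$ for all $u>0$, so (a) and (b) give
\[
\int\{(u/\delta)^4+(u/\delta)^8\}\,p(u)\,du\le CC_1\delta^{1-\lambda}.
\]
Hence \eqref{settled} holds at time $t+1$ if $\zeta$ is small enough.

Finally put $E_t=\{P(E_t'\mid\G_t)\ge\kappa'\}$, which has probability at least $\kappa'$. The event $\{\min_{s\le t}V_s>A\delta^2\}$ is in $\G_t$ and contains $E_t'$, so it contains $E_t$ up to a null set. Since $U_{t+1}$ is independent of the past, on $E_t$ the time $t+1$ is settled with conditional probability at least $\kappa'F(d)$.
\end{proof}

We can now prove the lower bound. Take an invariant design with $E[N]<\infty$. Let $N'$ be the minimum of $N$ and the first settled time. Lemma \ref{index} gives $E[Z_N]-E[Z_{N'}]\ge\frac c2E[N-N']$. By \eqref{fresh} and the choice of $A$, taking $n$ more observations whenever $V_{N'}>A\delta^2$ lowers the conditional risk by at least $cn$. Therefore
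\begin{equation}\label{two}
\frac{E[Z_N]-R_\infty(c)}{c}\ge nP(V_{N'}>A\delta^2)+\frac12E[N-N'].
\end{equation}
If the probability here exceeds $\kappa/2$, we are done, because $\Delta(n)\le n$. Otherwise $P(E_t,\,N'>t)\ge\kappa/2$ for each $t$ in Lemma \ref{collapse}. Let $\mathcal T$ be the random set of those $t$ for which $E_t$ occurs and $N'>t$. Then $E|\mathcal T|\ge\kappa_1n$, where $\kappa_1=\kappa\epsilon/5$.

On $\{N>t\}$, let $N(t)$ be the end of the batch that contains observation $t+1$. It is $\G_t$-measurable and at most $N$. If $t\in\mathcal T$ and $t+1$ is settled, then $N'=t+1$, so these events are disjoint for different $t$. Conditioning on $\G_t$ gives
\begin{equation}\label{waste}
E[N-N']\ge\kappa\delta^\alpha E\Big[\sum_{t\in\mathcal T}\{N(t)-t-1\}\Big].
\end{equation}
For an integer $j\ge1$, each batch accounts for at most $j$ values of $t$ with $N(t)-t-1<j$. So the last expectation is at least $j(\kappa_1n-jE[\varphi])$. Suppose that $E[\varphi]\le K+1\le\kappa_1n/2$, and take $j=\lfloor\kappa_1n/(2K+2)\rfloor$. Then \eqref{two} is at least $n^2\delta^\alpha/(CK)=\Delta(n)/(CK)$. Lemma \ref{inv} now yields Theorem \ref{main} (i).

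For Theorem \ref{acc}, put instead $N(t)=N$ on $\{T\le t\}$ and $N(t)=(t+1)/\rho$ on $\{T>t\}$. This is again $\G_t$-measurable and at most $N$, so \eqref{waste} holds. Take $j=\lfloor(1-\rho)\kappa_1n/2\rfloor$. For $t\in\mathcal T$, the inequality $N(t)-t-1<j$ forces $T\le t$, and so holds for at most $j$ values of $t$. The last expectation in \eqref{waste} is thus at least $j(\kappa_1n-j)$, which proves the theorem.

\subsection{Proof of Theorem \ref{main} (ii)--(iv)}

We prove the bounds for $\bar R_K(c)-R_\infty(c)$, which is at least $\omega_K(c)$.

First let $\alpha\le2$. Since $V_t$ is a nonnegative supermartingale, $\mathcal M_1(k)$ has regret at most $c(k-1)$. It also has $E[\varphi]\le E[\tau]/k+1$. For $K\ge2$ take $k=\lceil E[\tau]/(K-1)\rceil$, and for $K<2$ take $n^*$ observations at once. By \eqref{size}, the regret is at most $Ccn^*/K$.

Now let $\alpha>2$. Put $\psi=-\log f$ and $W_i=\psi''(U_i)$, and let $W$ be a generic copy, so that $E[W]=\mathcal I$. Multiplying the data by $s$ and $c$ by $s^2$ changes neither $n^*$ nor the regret in units of $c$. We may therefore assume that $\mathcal I=1$. Put $\gamma=\beta/2\in(1,2)$, and in this subsection write
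\[
n=n_0=c^{-1/2}\asymp n^*,\qquad\Delta=n^{2-\gamma},\qquad\ell=\sqrt{n\Delta},\qquad\epsilon=\ell/n .
\]
By our assumptions, $(\alpha-1)x^{-2}\le\psi''(x)\le C(x^{-2}+x^B)$. Hence $E[W^{-2}]<\infty$ and $P(W>x)\le Cx^{-\alpha/2}$. For $x\ge1$ it follows that
\begin{equation}\label{tail}
E[(W\wedge x)^2]\le Cx^{2-\gamma},\qquad E[(W-x)^+]\le Cx^{1-\gamma}.
\end{equation}
If $\alpha>4$, then \eqref{tail} also holds with $\gamma=2$.

Let $\Sigma_t=\sum_{i\le t}W_i=-(\log\pi_t)''(\Theta)$ and $I_t=E[\Sigma_t\mid\G_t]$. Since $\alpha>2$, both $\pi_t$ and $\pi_t'$ vanish at the ends of the support. Integration by parts therefore shows that $I_t$ is the Fisher information of $\pi_t$. The Cram\'er--Rao inequality and \eqref{BL} give
\begin{equation}\label{sandwich}
1/I_t\le V_t\le E[1/\Sigma_t\mid\G_t].
\end{equation}
Put $J=1/V_\tau$, so that $J\le I_\tau$.

\begin{lemma}\label{fixed}
We have $\bar R_1(c)-R_\infty(c)\le Cc\Delta$ and $V_\tau\le4/n$, and
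\begin{equation}\label{conc}
E[(J-n)^2/J]+E[I_\tau-J]\le C\Delta .
\end{equation}
If $\alpha>4$, the same holds with $\Delta=1$.
\end{lemma}

\begin{proof}
Let $m=\lceil n\rceil$. Let $\bar W$ be the average of $W_i\wedge m$ over $i\le m$, and let $\lambda=E[\bar W]$. By \eqref{tail}, both $1-\lambda$ and $\Var\,\bar W$ are at most $C\Delta/n$. By \eqref{sandwich},
\[
mv_m\le E\left[\frac1{\bar W}\right]=\frac1\lambda+\frac1{\lambda^2}E\left[\frac{(\bar W-\lambda)^2}{\bar W}\right].
\]
The last expectation is at most $2\Var\,\bar W+\{E[\bar W^{-2}]P(\bar W<1/2)\}^{1/2}$. Jensen's inequality gives $E[\bar W^{-2}]\le C$. Hoeffding's inequality, after truncation at a fixed large level, gives $P(\bar W<1/2)\le e^{-m/C}$. Thus $mv_m\le1+C\Delta/n$, and
\[
\bar R_1(c)/c\le n^2v_m+m\le2n+C\Delta .
\]
With \eqref{opt} this gives $V_\tau\le4/n$. On the other hand, Wald's identity gives $E[I_\tau]=E[\Sigma_\tau]=E[\tau]$. Hence
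\[
R_\infty(c)/c=E[n^2/J+I_\tau]=2n+E[(J-n)^2/J]+E[I_\tau-J].
\]
Both expectations on the right are nonnegative, and $R_\infty\le\bar R_1$. The remaining claims follow. The argument is equally valid for $\gamma=2$.
\end{proof}

This proves part (iii), and part (ii) for bounded $K$. For large $K$ we must show that observations taken shortly after $\tau$ nearly repay their cost.

\begin{lemma}\label{gain}
On $\{V_t\le4/n\}$, for every $j\ge1$,
\[
V_t-E[V_{t+j}\mid\G_t]\ge(1-C\epsilon)\frac{jV_t^2}{1+jV_t}.
\]
\end{lemma}

\begin{proof}
Define a truncated score by $\chi(x)=\int_0^{x^+}\min\{\psi''(z),n\}\,dz$. Then $E[\chi'(U)]\in[1-C\epsilon^2,1]$ by \eqref{tail}, and $\Var\,\chi(U)\le E[W]=1$ by \eqref{BL}. Write $\langle u\rangle=1+\sqrt n|u|$. Since $f(x)\le Cx^{\beta-1}$ and $\beta<4$,
\[
E[\chi'(U+u)^2]\le C\int_0^\infty\min(x^{-4},n^2)(x+|u|)^{\beta-1}dx+C(1+|u|)^{2B}\le C\Delta\langle u\rangle^{C}.
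\]
Let $m(u)$ and $s(u)$ be the mean and standard deviation of $\chi(U+u)$. We have $h(u)\le C|u|$ and $|u|\sqrt\Delta\le\epsilon\langle u\rangle$. Therefore
\begin{align*}
|m'(u)-m'(0)|&\le h(u)\{\|\chi'(U+u)\|_2+\|\chi'(U)\|_2\}\le C\epsilon\langle u\rangle^C,\\
s(u)&\le1+|u|\sup_{|z|\le|u|}\|\chi'(U+z)\|_2\le1+C\epsilon\langle u\rangle^C.
\end{align*}
Condition on $\G_t$, and put $\tilde\Theta=\Theta-E[\Theta\mid\G_t]$. This variable is log-concave with variance $V_t\le4/n$. Its moment bounds give
\[
\|m(\tilde\Theta)-m(0)-\tilde\Theta\|_2\le C\epsilon\sqrt{V_t},\qquad E[s^2(\tilde\Theta)]\le1+C\epsilon .
\]
The statistic $G=\sum_{i=1}^j\chi(Y_{t+i}-E[\Theta\mid\G_t])=\sum_{i=1}^j\chi(U_{t+i}+\tilde\Theta)$ therefore satisfies
\[
\Cov(\Theta,G)\ge jV_t(1-C\epsilon),\qquad\Var\,G\le(j+j^2V_t)(1+C\epsilon).
\]
Linear regression on $G$ already lowers the mean squared error by $\Cov(\Theta,G)^2/\Var\,G$.
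\end{proof}

\begin{lemma}\label{where}
We have $E|\tau-n|\le C\ell$. If $D$ is large enough, then $P(\tau\le n-x)\le Cnx^{-\gamma}$ for all $x\ge D\ell$.
\end{lemma}

\begin{proof}
For $x\ge1$, split each $W_i$ into $W_i\wedge x$ and $(W_i-x)^+$, and center both parts. Wald's identities, \eqref{tail} and conditioning on $\G_\tau$ give
\begin{equation}\label{wald}
I_\tau-\tau=M_1+M_2,\qquad E[M_1^2]\le Cnx^{2-\gamma},\qquad E|M_2|\le Cnx^{1-\gamma}.
\end{equation}
With $x=n$ we obtain $E|I_\tau-\tau|\le C(\ell+\Delta)\le C\ell$. By \eqref{conc}, $E[I_\tau-J]\le C\ell$ and
\[
E|J-n|\le\{E[(J-n)^2/J]\,E[J]\}^{1/2}\le C\ell .
\]
This proves the first claim.

Next, \eqref{opt} and Lemma \ref{gain} with $j=1$ give $n^{-2}\ge(1-C\epsilon)(J+1)^{-2}$. Hence $I_\tau\ge J\ge n-D\ell/2$ almost surely, for a large enough $D$. If $x\ge D\ell$, the event $\tau\le n-x$ then implies $I_\tau-\tau\ge x/2$. Apply Markov's inequality to both terms of \eqref{wald}.
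\end{proof}

Consider $\mathcal M_2(q)$. By \eqref{grid}, $\varphi\le q+3+q(D+|\tau-n|/\ell)$, so $E[\varphi]\le Cq$.

The delay $j=N-\tau$ is a function of $\tau$. If $\tau\ge n-D\ell$, the second family in \eqref{grid} gives $j\le\ell/q$. If $\tau=n-x$ with $x>D\ell$, the first family gives $j\le(rn/q)(x/n)^{1-1/r}$. Taking integer parts does no harm, because $\tau$ is an integer. Split the range of $x$ into the intervals $(2^{-i-1}n,2^{-i}n]$ and apply Lemma \ref{where}:
\[
E[j^2]\le\frac{\ell^2}{q^2}+\frac{Cn^{3-\gamma}}{q^2}\sum_{i\ge0}2^{-i(2-2/r-\gamma)}\le\frac{C\ell^2}{q^2}.
\]
The series converges by the choice of $r$.

By Lemma \ref{gain} and the supermartingale property,
\begin{align*}
\frac{E[Z_N-Z_\tau\mid\G_\tau]}{c}&\le j\min\left\{1,\ 1-\frac{(1-C\epsilon)n^2}{(J+j)^2}\right\}\\
&\le Cj\left\{\epsilon+\frac jn+\min\left(1,\frac{|J-n|}{n}\right)\right\}.
\end{align*}
The square of the last minimum is at most $2(J-n)^2/(nJ)$, whose mean is at most $C\epsilon^2$ by \eqref{conc}. The Cauchy--Schwarz inequality now gives
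\[
\frac{E[Z_N]-R_\infty(c)}{c}\le\frac{C\ell\epsilon}{q}=\frac{C\Delta}{q}.
\]
Take $q=\lfloor K/C\rfloor$ when $K\ge C$, and use Lemma \ref{fixed} otherwise. The choice $\beta=\alpha$ proves (ii). For $\alpha=4$, taking $\beta$ close to $4$ proves the rest of (iv).

\subsection{Proof of Theorem \ref{scale}}

Part (ii) follows from Theorem \ref{main} (i) and \eqref{size}. The same argument with $K=1$ shows that $\min_n(\sigma^2v_n+cn)\ge(1+1/C)R_\infty(c,\sigma)$, so (iii) follows from (i).

For (i), equivariance lets us take $\mu=0$. Put $\delta=n_c^{-1/\alpha}$, so that $cn_c=\delta^2$ has the order of $R_\infty(c,\sigma)$. The $O(\cdot)$ terms below may depend on $K$ and $\sigma$.

Suppose first that step 3 is applied to genuine data of scale $s$. By \eqref{size}, it uses at most $K-1$ operations on average and at most $CK^2$ always. The truncation at $Kn_s^*$ adds at most $s^2v_{Kn_s^*}\le CK^{-2/\alpha}cn_s^*$ to the risk. The risk is therefore at most
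\begin{equation}\label{ideal}
(1+C/K)R_\infty(c,s)\le(1+C/K)\max(1,s^2/\sigma^2)R_\infty(c,\sigma).
\end{equation}

By \eqref{minmom}, $E[\tilde\mu^2]=O(m^{-2/\alpha})$ and $E[(\tilde\sigma-\sigma)^2]=O(1/m)$. So the event $\Omega=\{\tilde\mu\le y,\ \sigma/2\le\tilde\sigma\le2\sigma\}$ has probability $1-O(1/m)$. Let $f_{\theta,s}$ be the density with location $\theta$ and scale $s$. Given the pilot sample, the modified observations are i.i.d. Their density is $f_{0,\sigma}$ below $\tilde\mu+y$ and $\lambda f_{\tilde\mu,\tilde\sigma}$ above it, where
\[
\lambda=\frac{1-F((\tilde\mu+y)/\sigma)}{1-F(y/\tilde\sigma)}=1+O\left(y^\alpha|\tilde\sigma-\sigma|+y^{\alpha-1}\tilde\mu\right)\quad\text{on }\Omega .
\]
Differentiate $\sqrt{f_{\theta,s}}$ with respect to $s$ below $\tilde\mu+y$, and with respect to $\theta$ above it. This shows that, on $\Omega$, the squared Hellinger distance between the modified density and $f_{0,\tilde\sigma}$ is
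\[
O\left(y^\alpha(\tilde\sigma-\sigma)^2+y^{\alpha-2}\tilde\mu^2\right).
\]
Since $\alpha<2$, this has mean $O(n_c^{-1}\log^{-2}n_c)$. On $\Omega$, step 3 uses $O(n_c)$ observations. Their joint law is thus within expected total variation distance $O(1/\log n_c)$ of a genuine sample of scale $\tilde\sigma$.

Let $\hat\mu$ be the estimate from step 3. The squared error after step 4 is at most
\[
\min(\hat\mu^2,w^2)+X_{\min}^2I(X_{\min}>w).
\]
On $\Omega$, the quantity $\min(\hat\mu^2,w^2)+cN$ is $O(w^2)$. Passing to the genuine sample changes its mean by $O(w^2/\log n_c)=o(\delta^2)$, and changes $E[\varphi]$ by $o(1)$. On $\Omega$ the first batch of step 3 has size of order $n_c$, so by \eqref{minmom} the term in $X_{\min}$ contributes $O(\delta^4/w^2)=o(\delta^2)$. The pilot sample costs one operation and $cm=o(\delta^2)$.

Off $\Omega$, the squared error is at most $w^2+\tilde\mu^2$, and $N/n_c$ is at most a power of $\log n_c$. By the Cauchy--Schwarz inequality, this event contributes $o(\delta^2)$ to the risk, and it contributes $o(1)$ to $E[\varphi]$. Averaging \eqref{ideal} over $s=\tilde\sigma$ on $\Omega$ completes the proof.

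\subsection{Proof of Theorem \ref{bvpe}}

For $1\le K\le\infty$ and $x>0$, let $M_K(x)$ be the infimum of $E[N]$ over invariant designs with $E[V_N]\le x$ and $E[\varphi]\le K$. This function is nonincreasing. It is also convex, because designs can be mixed by an initial coin toss.

We have $M_K(b^2)\le n^*$. Conversely, $b^2\asymp\delta_{n^*}^2$, and $E[V_N]\le b^2$ implies $P(V_N\le2b^2)\ge1/2$. Lemma \ref{orders} (iii) then gives $M_K(b^2)\ge n^*/C$, uniformly in $K$. Since $\delta_n$ is regularly varying with negative index, there is a constant $\Lambda$ such that
\[
M_K(\Lambda b^2)\le\tfrac12M_K(b^2),\qquad M_K(b^2/2)\le CM_K(b^2).
\]
Hence a subgradient $-1/c_K$ of $M_K$ at $b^2$ satisfies $c_K\asymp b^2/n^*$. The optimal fixed sample size for the cost $c_K$ therefore has the order of $n^*$. Also
\[
\bar R_K(c_K)=\inf_x\{x+c_KM_K(x)\}=b^2+c_KM_K(b^2).
\]
By definition, $R_K(c)\le b^2+cN_K(b)$ for all $c$ and $K$. Using $\bar R_\infty=R_\infty$, we obtain
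\[
M_K(b^2)-N_\infty(b)\le\frac{\bar R_K(c_K)-R_\infty(c_K)}{c_K},\qquad
N_K(b)-M_\infty(b^2)\ge\frac{\omega_K(c_\infty)}{c_\infty}.
\]
The right-hand sides were bounded in Sections 5.3 and 5.2. Since $N_K(b)\le M_K(b^2)$ for every $K$, the first assertion follows. Pitman's estimator is unbiased under every invariant design, so the infimum over unbiased procedures lies between $N_K(b)$ and $M_K(b^2)$. This gives the second assertion.

\section{Concluding Remarks}

Among gamma and Weibull distributions with shape below $4$, the negative exponential is the only one for which a bounded number of operations gives bounded regret. For the others, the two devices combined by Hu and Zhuang (2022) fare very differently. Sampling $k$ at a time has the optimal order when $\alpha<2$, while a final batch of fixed proportion forfeits a fixed share of the sequential gain throughout the range of Theorem \ref{main} (ii).

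Several questions remain. At $\alpha=2$ our bounds differ by a logarithm, and at $\alpha=4$ by an arbitrarily small power of $n^*$. We have found orders but not constants. The rule $\tau$ solves an optimal stopping problem and is not in closed form, so explicit substitutes would be useful in practice. Finally, we have treated an unknown scale only for $\alpha<2$ and at first order, and an unknown shape not at all.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anscombe, F.~J. (1953). Sequential estimation. \textit{J. Roy. Statist. Soc. B} 15, 1--29.

Barlow, R.~E., Hunter, L.~C. and Proschan, F. (1963). Optimum checking procedures. \textit{J. Soc. Indust. Appl. Math.} 11, 1078--1095.

Bartroff, J. (2006). Optimal multistage sampling in a boundary-crossing problem. \textit{Sequential Anal.} 25, 59--84.

Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \textit{J. Funct. Anal.} 22, 366--389.

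Chow, Y.~S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \textit{Ann. Math. Statist.} 36, 457--462.

Chow, Y.~S., Robbins, H. and Siegmund, D. (1971). \textit{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \textit{Ann. Statist.} 3, 1189--1242.

Ermakov, M.~S. (1989). Asymptotically efficient sequential estimation of the location parameter of non-smooth densities. \textit{Theory Probab. Appl.} 34, 430--440.

Ermakov, M.~S. (1999). On Bayes sequential estimation of location parameter of unsmooth density. \textit{Zap. Nauchn. Sem. POMI} 260, 130--154.

Grambsch, P. (1983). Sequential sampling based on the observed Fisher information to guarantee the accuracy of the maximum likelihood estimator. \textit{Ann. Statist.} 11, 68--77.

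Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \textit{Ann. Statist.} 9, 1229--1238.

Hall, P. (1983). Sequential estimation saving sampling operations. \textit{J. Roy. Statist. Soc. B} 45, 219--223.

Hu, J. (2020). A double-sequential sampling scheme. \textit{Comm. Statist. Theory Methods}, published online.

Hu, J. and Zhuang, Y. (2022). A broad and general sequential sampling scheme. arXiv:2207.07283.

Ibragimov, I.~A. and Khas'minskii, R.~Z. (1974). On sequential estimation of the location parameter for families of distributions with discontinuous densities. \textit{Teor. Veroyatnost. i Primenen.} 19, 700--713.

Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). \textit{Statistical Estimation: Asymptotic Theory}. Springer.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \textit{Ann. Math. Statist.} 28, 573--601.

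Liu, W. (1997). Improving the fully sequential sampling scheme of Anscombe--Chow--Robbins. \textit{Ann. Statist.} 25, 2164--2171.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures Algorithms} 30, 307--358.

Mukhopadhyay, N. and Wang, Z. (2020). Purely sequential FWCI and MRPE problems for the mean of a normal population by sampling in groups with illustrations using breast cancer data. \textit{Sequential Anal.} 39, 176--213.

Okamoto, I., Amari, S. and Takeuchi, K. (1991). Asymptotic theory of sequential estimation: differential geometrical approach. \textit{Ann. Statist.} 19, 961--981.

Robbins, H. (1959). Sequential estimation of the mean of a normal population. In \textit{Probability and Statistics: The Harald Cram\'er Volume}, 235--245. Almqvist and Wiksell.

Starr, N. and Woodroofe, M. (1969). Remarks on sequential point estimation. \textit{Proc. Natl. Acad. Sci. USA} 63, 285--288.

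Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \textit{Ann. Statist.} 5, 984--995.

Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. \textit{Ann. Statist.} 13, 676--688.
}

\end{document}
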